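# A short proof of the fairness guarantee for the sigmoid integral probability metric

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair representation is useful only if the prediction models built on it are also fair. Kim et al. (2022) proved that a single sigmoid neuron is a strong enough discriminator to ensure this. For a class of infinitely differentiable prediction models, the demographic parity gap is at most a constant times the sigmoid integral probability metric (IPM) between the sensitive groups. In this paper, we give a short, self-contained proof of their theorem. The fundamental theorem of calculus handles powers of linear forms, the polarization identity handles monomials, and summing the Taylor series finishes the proof. The constant is explicit. The first step also gives their theorem for the Barron class, with the exponent $1/3$ improved to $1$.

## 1. Introduction

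Learning fair representation (LFR) seeks an encoding of the data whose distribution is nearly the same in each sensitive group. In adversarial LFR, this similarity is tested against a fixed class of discriminators. The prediction model is often chosen later and need not belong to that class, so its fairness requires a proof.

Kim et al. (2022) gave such a proof for the discriminators $\sigma(\theta^\top\mathbf z+\mu)$, where $\sigma$ is the sigmoid function. Their main result (Theorem 4.3 there) bounds the demographic parity (DP) gap of infinitely differentiable prediction models linearly in the resulting IPM. A second result (Theorem 4.2 there) gives a cube-root bound for the Barron class.

Most of the work in their proof goes into writing a monomial as a combination of powers of linear forms with controlled coefficients. In two variables, they invert a Vandermonde matrix, simplify sums of elementary symmetric polynomials and apply Stirling's formula. An induction on the dimension treats more variables. A second induction bounds the Taylor coefficients of the powers of the prediction model.

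In this paper, we regard a monomial of degree $n$ as a product of $n$ factors, ignoring repetitions, and give each factor its own random sign. The required decomposition is then the classical identity

$$
x_1\cdots x_n=\frac1{n!}\,\mathbb E\big[\varepsilon_1\cdots\varepsilon_n\,(\varepsilon_1x_1+\cdots+\varepsilon_nx_n)^n\big], \tag{1}
$$

where $\varepsilon_1,\dots,\varepsilon_n$ are independent and uniform on $\{-1,1\}$. No coefficients have to be solved for, and the dimension plays no role. The resulting moment bound is geometric in the degree, so powers of the prediction model need no separate treatment.

Section 2 discusses earlier work and Section 3 fixes the setting. The theorems are stated in Section 4, and Section 5 concludes. Complete proofs are in Appendix A.

Our contributions are the following.

- We prove the main theorem of Kim et al. (2022) from two lemmas of a few lines each. The proof uses no matrix inversion, induction, Fourier analysis or approximation theorem.
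- We obtain an explicit constant from a bound on mixed moments that does not depend on the dimension.
- We record that the bound for the Barron class is also linear.

## 2. Related works

**Parametric IPMs.** Zhang et al. (2018) observed that an IPM controls any linear combination of its discriminators, up to the $\ell_1$ norm of the coefficients. The proof of Kim et al. (2022) passes from sigmoids to half-spaces, then to moments, and then to Taylor series. We keep this outline and replace the argument at each step. Kong et al. (2023) applied the sigmoid IPM to covariate balancing, quoting both bounds in their original form. Park et al. (2025) showed that the IPM of one ReLU neuron linearly controls Hölder classes on the unit ball of $\mathbb R^m$ when the smoothness exceeds $(m+3)/2$.

**Integral representations of smooth functions.** Bounds of this kind can also be obtained from harmonic analysis. Yang and Zhou (2023, Theorem 2.1) use spherical harmonics to represent sufficiently smooth functions as integrals of Heaviside or ReLU neurons. Alternatively, following Barron (1993), one can extend the function, multiply it by a smooth cutoff, estimate derivatives to obtain Fourier decay, and apply Fourier inversion. Both routes also cover finite smoothness, which our argument does not. For the theorem of Kim et al., the finite sum (1) replaces this machinery.

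**Origin of the tools.** Passing from steep sigmoids to half-spaces is the argument of Cybenko (1989). Writing a univariate function as a mixture of steps underlies Koksma's inequality and the proof of Barron (1993). Our Lemma A.1 combines these two ideas, and Theorem 4.1 is essentially Barron's argument without the sampling step.

The polarization identity goes back at least to Mazur and Orlicz (1934), and a proof by direct expansion appears in Bochnak and Siciak (1971). For the signed form and its history, see Koornwinder's appendix to Thomas (2013). Lin et al. (2017) used (1) to build product gates from neurons. What we add is the use of these known tools to shorten the proof of the fairness guarantee.

## 3. Fair representation and the sigmoid IPM

### 3.1 Notations and preliminaries

**Notations.** An encoder $h$ maps an input $\mathbf X$ and a sensitive variable $S\in\{0,1\}$ into a bounded set $\mathcal Z\subset[-M,M]^m$. Let $\mathbb P_s^h$ be the law of $h(\mathbf X,S)$ given $S=s$. For a bounded measurable $u:\mathcal Z\to\mathbb C$, put

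$$
\Delta(u)=\int u\,d\mathbb P_0^h-\int u\,d\mathbb P_1^h .
$$

The functional $\Delta$ is linear, vanishes on constants and is continuous under uniform convergence. For $\mathbf r\in\mathbb N_0^m$, we use the usual multi-index notations $|\mathbf r|=\sum_jr_j$, $\mathbf r!$, $\mathbf z^{\mathbf r}$ and $D^{\mathbf r}$.

**The sigmoid IPM.** With $\sigma(t)=(1+e^{-t})^{-1}$, define

$$
\delta=d_{\mathcal V_{sig}}(\mathbb P_0^h,\mathbb P_1^h)=\sup_{\theta\in\mathbb R^m,\ \mu\in\mathbb R}\big|\Delta\big(\sigma(\theta^\top\mathbf z+\mu)\big)\big|\in[0,1].
$$

The convention $\sigma(t)=(1+e^{t})^{-1}$ gives the same discriminators.

**Fairness for DP.** For a prediction model $f:\mathcal Z\to\mathbb R$ and a function $\phi:\mathbb R\to\mathbb R$, the DP gap is $DP_\phi(f\circ h)=|\Delta(\phi\circ f)|$. As in Kim et al. (2022), we take $\phi_k(w)=w^k$ with $k\in\mathbb N$. The quantity to be bounded is therefore $|\Delta(f^k)|$.

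### 3.2 Two classes of prediction models

The Barron class $\mathcal F_{a,C}$ consists of the functions $f(\mathbf z)=(2\pi)^{-m}\int e^{i\mathbf w^\top\mathbf z}\tilde f(\mathbf w)\,d\mathbf w$ whose Fourier transforms satisfy

$$
\int|\tilde f(\mathbf w)|\,d\mathbf w\le a,\qquad \int\|\mathbf w\|_1|\tilde f(\mathbf w)|\,d\mathbf w\le C .
$$

The class $\mathcal F_{\mathcal C^\infty,B}$ consists of the infinitely differentiable functions with

$$
\|D^{\mathbf r}f\|_\infty\le\sqrt{\mathbf r!}\,B^{|\mathbf r|}\qquad\text{for all }\mathbf r\in\mathbb N_0^m. \tag{2}
$$

We understand (2) to hold on a domain $\Omega\supseteq\mathcal Z$ that is convex, or open and connected. For example, $\Omega$ may be $\mathbb R^m$, a cube, or $\mathcal Z$ itself when it qualifies. Translations preserve $\delta$ and (2), so we choose coordinates with $0\in\Omega$ before fixing $M$.

The domain is used only to justify the expansion

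$$
f(\mathbf z)=\sum_{\mathbf r}a_{\mathbf r}\mathbf z^{\mathbf r}\quad\text{on }\mathcal Z,\qquad |a_{\mathbf r}|\le\frac{B^{|\mathbf r|}}{\sqrt{\mathbf r!}}. \tag{3}
$$

Kim et al. (2022) leave the domain implicit and begin their proof with (3). Our theorem covers every bounded $\mathcal Z$ and every $f$ satisfying (3), so it applies whenever their argument does. Appendix B shows that some convention of this kind is necessary.

## 4. Theoretical studies of the sigmoid IPM

### 4.1 DP-fairness when $f$ is in the Barron class

**Theorem 4.1.** *For every encoder $h$ and every $k\in\mathbb N$,*

$$
\sup_{f\in\mathcal F_{a,C}}DP_{\phi_k}(f\circ h)\le\frac{2Mk\,a^{k-1}C}{(2\pi)^{mk}}\;d_{\mathcal V_{sig}}(\mathbb P_0^h,\mathbb P_1^h).
$$

Since $\delta\le\delta^{1/3}$, this implies Theorem 4.2 of Kim et al. (2022).

### 4.2 DP-fairness when $f$ is infinitely differentiable

For $x\ge0$, let

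$$
G(x)=\sum_{n=0}^\infty\frac{x^n}{\sqrt{n!}},
$$

which is finite by the ratio test. The next statement is the main theorem of Kim et al. (2022), with an explicit constant.

**Theorem 4.2.** *For every encoder $h$ and every $k\in\mathbb N$,*

$$
\sup_{f\in\mathcal F_{\mathcal C^\infty,B}}DP_{\phi_k}(f\circ h)\le c_k\,d_{\mathcal V_{sig}}(\mathbb P_0^h,\mathbb P_1^h),\qquad c_k=2\,G(eMB)^{mk}.
$$

*The same bound holds for every $f$ satisfying (3).*

The proof rests on the moment bound $|\Delta(\mathbf z^{\mathbf r})|\le2(eM)^{|\mathbf r|}\delta$ of Lemma A.2. For comparison, the original argument gives the base $e^{m-1}mM$ in place of $eM$.

The exponent $1$ cannot be increased in either theorem, unless the left side vanishes for all pairs of distributions. Indeed, replacing $\mathbb P_1^h$ by $(1-t)\mathbb P_0^h+t\,\mathbb P_1^h$ multiplies both $\Delta$ and $\delta$ by $t$, and we may let $t\downarrow0$.

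### 4.3 Extension to label-dependent fairness measures

The proofs use only that $\mathbb P_0^h$ and $\mathbb P_1^h$ are probability measures on $\mathcal Z$. As Kim et al. (2022) point out, one may therefore condition on the label as well. Both theorems then hold for equal opportunity with the same constants, and summing over the two labels gives the bounds for equalized odds.

## 5. Conclusion

The fairness guarantee of the sigmoid IPM for infinitely differentiable models follows from two exact identities. A power of a linear form is an integral of steps, up to a constant, and a monomial is a signed average of such powers. Although the moment bound is free of the dimension, our constant $c_k$ grows exponentially in $m$. We have not tried to optimize it.

# Appendix

Appendix A proves both theorems. The proof of the main theorem consists of Lemma A.1 and Section A.2. Appendix B explains why (2) needs a convention on the domain.

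## A. Theoretical proofs

### A.1 Ridge functions and the proof of Theorem 4.1

**Lemma A.1.** *Suppose that $|\theta^\top\mathbf z|\le L$ on $\mathcal Z$, and let $g:\mathbb R\to\mathbb C$ be continuously differentiable. Then*

$$
\big|\Delta\big(g(\theta^\top\mathbf z)\big)\big|\le\delta\int_{-L}^{L}|g'(t)|\,dt .
$$

*Proof.* Let $H(x)=\lim_{\lambda\to\infty}\sigma(\lambda x)$, the unit step with $H(0)=1/2$. Bounded convergence gives $|\Delta(H(\theta^\top\mathbf z-t))|\le\delta$ for every $t$. For $\mathbf z\in\mathcal Z$, the fundamental theorem of calculus gives

$$
g(\theta^\top\mathbf z)=g(-L)+\int_{-L}^{L}g'(t)\,H(\theta^\top\mathbf z-t)\,dt .
$$

Apply $\Delta$, which removes the constant and passes under the integral by Fubini's theorem. $\square$

**Proof of Theorem 4.1.** Lemma A.1 with $g(t)=e^{it}$ and $L=M\|\mathbf w\|_1$ gives $|\Delta(e^{i\mathbf w^\top\mathbf z})|\le2M\|\mathbf w\|_1\delta$. Multiplying $k$ copies of the Fourier representation of $f$ and using Fubini's theorem, we get

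$$
|\Delta(f^k)|\le\frac{2M\delta}{(2\pi)^{mk}}\int\|\mathbf w_1+\cdots+\mathbf w_k\|_1\prod_{j=1}^k|\tilde f(\mathbf w_j)|\,d\mathbf w_1\cdots d\mathbf w_k .
$$

By the triangle inequality, the integral is at most $k\,a^{k-1}C$. $\square$

### A.2 Proof of Theorem 4.2

**Lemma A.2.** *For every $\mathbf r\in\mathbb N_0^m$, we have $|\Delta(\mathbf z^{\mathbf r})|\le2(eM)^{|\mathbf r|}\delta$.*

*Proof.* Since $\Delta(1)=0$, assume $n=|\mathbf r|\ge1$. Write $\mathbf z^{\mathbf r}=z_{i_1}\cdots z_{i_n}$, with repeated indices allowed. For independent uniform signs $\varepsilon_1,\dots,\varepsilon_n$,

$$
n!\,\mathbf z^{\mathbf r}=\mathbb E_\varepsilon\big[\varepsilon_1\cdots\varepsilon_n\,(\varepsilon_1z_{i_1}+\cdots+\varepsilon_nz_{i_n})^n\big].
$$

To see this, expand the $n$-th power. A term survives the expectation only if it contains each of the $n$ signs an odd number of times, hence exactly once. There are $n!$ such terms, and each contributes $\mathbf z^{\mathbf r}$.

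Each linear form on the right is bounded by $nM$ in absolute value on $\mathcal Z$. Lemma A.1 with $g(t)=t^n$, together with $n^n/n!\le e^n$, gives

$$
|\Delta(\mathbf z^{\mathbf r})|\le\frac{2(nM)^n}{n!}\,\delta\le2(eM)^n\delta.\qquad\square
$$

**Proof of Theorem 4.2.** Note that $\sum_{\mathbf r}x^{|\mathbf r|}/\sqrt{\mathbf r!}=G(x)^m<\infty$ for all $x\ge0$. If $f$ satisfies (3), its series therefore converges absolutely and uniformly on $\mathcal Z$. We may multiply $k$ copies and apply Lemma A.2 term by term:

$$
\begin{aligned}
|\Delta(f^k)|&\le\sum_{\mathbf r_1,\dots,\mathbf r_k}|a_{\mathbf r_1}\cdots a_{\mathbf r_k}|\;\big|\Delta(\mathbf z^{\mathbf r_1+\cdots+\mathbf r_k})\big|\\
&\le2\delta\Big(\sum_{\mathbf r}|a_{\mathbf r}|\,(eM)^{|\mathbf r|}\Big)^k\le2\,G(eMB)^{mk}\,\delta .
\end{aligned}
$$

It remains to check that (2) implies (3) with $a_{\mathbf r}=D^{\mathbf r}f(0)/\mathbf r!$, a step the original proof takes for granted. The coefficient bound is immediate. If $\Omega$ is convex, the Lagrange remainder of order $n$ at $\mathbf z\in\mathcal Z$ is at most $\sum_{|\mathbf r|=n}(MB)^n/\sqrt{\mathbf r!}$ in absolute value. This is the degree-$n$ part of the convergent series $G(MB)^m$, so it tends to $0$.

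If $\Omega$ is open and connected, the same estimate on balls shows that $f$ is real analytic. Its Taylor series at $0$ converges on all of $\mathbb R^m$, and so equals $f$ on $\Omega$ by the identity theorem. $\square$

## B. About the domain of the derivative bounds

The conclusion of Theorem 4.2 can fail, for every choice of $c_k$, if (2) is imposed only on an arbitrary bounded open set.

Take $m=1$ and $\mathcal Z=\bigcup_{j\ge1}I_j$, where $I_j=(\frac1{j+1},\frac1j)$. Let $f=1$ on $I_j$ for even $j$ and $f=0$ on $I_j$ for odd $j$. Since $f$ is locally constant and $|f|\le1$, it satisfies (2) on $\mathcal Z$.

Choose $x_j\in I_j$. Let the two group distributions be uniform on $\{x_2,x_4,\dots,x_{2N}\}$ and $\{x_1,x_3,\dots,x_{2N-1}\}$, respectively. Every sigmoid discriminator $v$ is monotone with values in $[0,1]$, so

$$
|\Delta(v)|\le\frac1N\sum_{j=1}^N|v(x_{2j})-v(x_{2j-1})|\le\frac1N .
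$$

Thus $\delta\le1/N$, while $\Delta(f^k)=1$ for all $N$ and $k$.
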